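\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{theoremA}{Theorem A}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\rE}{\mathrm{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rV}{\mathrm{Var}}
\newcommand{\rC}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Multinomial Allocation Model and\\ a Dimension-Free Local Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balls are thrown independently into boxes with arbitrary probabilities. We ask how many occupancy counts can be jointly approximated, in total variation, by the normal law with the means $\mu_r$ and the covariances of Kolchin, Sevastyanov, and Chistyakov. For a Poisson number of balls and any finite set $A$ of positive occupancy levels, the error has exact order $\eps=(\sum_{r\in A}1/\mu_r)^{1/2}$ whenever $\eps$ is below an absolute constant. The constants depend neither on the box probabilities nor on $A$. For a fixed number of balls, the upper bound holds with an explicit additional term, which must also be small and cannot be omitted. The main tool is a local limit theorem for sums of independent random unit vectors. For a Poisson multinomial law in dimension $d$ whose covariance matrix has smallest eigenvalue $\lambda>0$, it gives the optimal total variation bound $C\sqrt{d/\lambda}$.
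\end{abstract}

\section{Introduction}

Throw $n$ balls independently into $N$ boxes, box $k$ being hit with probability $q_k>0$, and let $\hat N_r$ count the boxes that receive exactly $r$ balls. This is the \textit{multinomial allocation model} of \cite{KSC}. The occupancy counts $\hat N_1,\hat N_2,\ldots$ are what remains of the allocation when the labels of the boxes are erased. Estimators of entropy or of the number of unseen species are functions of these counts, and they use more of them as $n$ grows.

Sagitov \cite{Sag} expressed the first two moments of the counts through the \textit{random box load} $\xi$, a uniformly chosen entry of the list $nq_1,\ldots,nq_N$. Its mean is $\alpha=n/N$, and we write $\beta$ for its largest value. With $p_r(x)=x^re^{-x}/r!$, put
\begin{align*}
\mu_r&=N\rE[p_r(\xi)],\qquad \Sigma_{rt}=\mu_r1_{\{r=t\}}-N\rE[p_r(\xi)p_t(\xi)],\\
\Gamma_{rt}&=\Sigma_{rt}-n^{-1}N^2\,\rE[p_r(\xi)(\xi-r)]\,\rE[p_t(\xi)(\xi-t)].
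\end{align*}
If the number of balls is Poisson with mean $n$, we denote the counts by $N_r^*$. Their means and covariances are exactly $\mu_r$ and $\Sigma_{rt}$. For $n$ balls the classical result is the following.

\begin{theoremA}[\cite{KSC}, in the notation of \cite{Sag}]
Let $n\to\infty$ in the central region
\begin{equation}\label{central}
0<C_1\le\alpha\le\beta\le C_2 .
\end{equation}
Then $\rE[\hat N_r]=\mu_r+O(1)$ and $\rC[\hat N_r,\hat N_t]=\Gamma_{rt}+O(1)$ for fixed $r$ and $t$.
\end{theoremA}

The remainders are bounded in \cite{Sag} without assuming \eqref{central}. We take up the question behind such formulas: for which families of counts do $\mu$ and $\Gamma$ describe the joint \emph{distribution}?

A single count is well understood. Hwang and Janson \cite{HJ} proved a local limit theorem for the number of occupied boxes, and Barbour \cite{Bar} obtained total variation bounds of the right order for $\hat N_r$ with $r$ fixed. Joint normal limits for finitely many counts are treated in \cite{KSC,BG}. For a growing number of counts one can use the fact that $(N_r^*)$ is a sum of independent random unit vectors, one for each box. The law of such a sum is called Poisson multinomial. For $m$ summands, dimension $d$, and smallest covariance eigenvalue $\lambda$, its total variation distance from a discretized normal law was bounded by constant multiples of
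\[
d^{4/3}\lambda^{-1/6}(\ln m)^{2/3},\qquad d^{7/2}\lambda^{-1/20},\qquad d^{7/2}\lambda^{-1/2}(\ln\lambda)^{3/2}
\]
by Valiant and Valiant \cite{VV}, by Daskalakis, De, Kamath, and Tzamos \cite{DDKT}, and by Diakonikolas, Kane, and Stewart \cite{DKS}, respectively. See \cite{BLX} for more general lattice sums.

In the next section we replace these bounds by $\sqrt{d/\lambda}$, and in fact by a smaller quantity in which the dimension does not appear. For the occupancy counts this quantity is comparable to $(\sum_r1/\mu_r)^{1/2}$, and we prove a matching lower bound. When the number of balls is fixed, both bounds carry an additional term.

Our proof combines exponential tilting with Fourier inversion in high dimension, as is done in asymptotic enumeration \cite{McK,BH}. A sum of fourth moments serves as the small parameter, as in the bounds of Fang and Koike \cite{FK} for convex sets. The new steps are Lemma~\ref{Lnet}, which treats the covariance matrix as an electrical network, and the estimate of the Fourier integral away from the origin in Lemma~\ref{Lcentre}.

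\section{Main results}

Let $A$ be a finite nonempty set of positive integers, and $R=\max A$. We restrict $\mu$, $\Sigma$, $\Gamma$ to $A$. Both matrices are then positive definite, since no nontrivial linear combination of $(N_r^*)_{r\in A}$ and the number of balls is constant. Write $g_{\mu,M}$ for the normal density with mean $\mu$ and covariance matrix $M$, and define
\[
\Delta(A)=\sum_{x\in\bZ^A}\big|\rP\big((\hat N_r)_{r\in A}=x\big)-g_{\mu,\Gamma}(x)\big|,\qquad
\Delta^*(A)=\sum_{x\in\bZ^A}\big|\rP\big((N^*_r)_{r\in A}=x\big)-g_{\mu,\Sigma}(x)\big|.
\]
Our bounds involve two parameters,
\[
\eps=\eps(A)=\Big(\sum_{r\in A}\frac1{\mu_r}\Big)^{1/2},\qquad \eta=\eta(A)=\frac{L}{\sqrt V},
\]
where $L=100(R+\ln n)$, $V=N\rE[v(\xi)]$, and
\[
v(x)=x\quad\text{for }x>L,\qquad
v(x)=\sum_{j\ge0:\ j\notin A,\ j+1\notin A}\min\big(p_j(x),p_{j+1}(x)\big)\quad\text{for }x\le L .
\]
The quantity $V$ measures how freely the number of balls can change without affecting the counts indexed by $A$.

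\begin{theorem}\label{T1}
There are positive absolute constants $c_0,c,C,r_0$ such that the following holds for all $n$, $N$, $(q_1,\ldots,q_N)$, and $A$. If $\eps\le c_0$, then
\begin{equation}\label{poisson}
c\,\eps\le\Delta^*(A)\le C\eps .
\end{equation}
If $\eps+\eta\le c_0$, then, with $A_0=\{r\in A:r\ge r_0\}$,
\begin{equation}\label{fixed}
c\,\eps(A_0)-C(\eps+\eta)^2\le\Delta(A)\le C(\eps+\eta).
\end{equation}
\end{theorem}

\begin{corollary}\label{C1}
Let the model and the set $A$ depend on $n$ so that $\eta(A)\to0$ and $\min_{r\in A}\mu_r\to\infty$. Then
\[
\max_{\emptyset\ne A'\subseteq A}\Delta(A')\to0\qquad\text{if and only if}\qquad\sum_{r\in A}\frac1{\mu_r}\to0 .
\]
\end{corollary}

In the central region the approximation reaches all counts whose means tend to infinity.

\begin{corollary}\label{C2}
Assume \eqref{central}, and let $A=\{2,\ldots,R\}$ with $R\ge\ln\ln n$. If $n$ and $\mu_R$ are large enough, then $\Delta(A)\asymp\mu_R^{-1/2}$. All constants here depend only on $C_1$ and $C_2$.
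\end{corollary}

\noindent\textbf{Example.}
Let $q_k$ be proportional to $k^{-1/a}$, where $0<a<1$ is fixed, and let $N\ge n$ and $A=\{1,\ldots,R\}$. Comparison with an integral gives $\mu_r\asymp n^ar^{-1-a}$ for $1\le r\le n^{a/(2+a)}$. For $R$ in this range and large $n$, we have $V\ge nq_1\asymp n$, so that $\eta=O(\eps)$. Therefore
\[
\Delta(A)\asymp\big(R^{2+a}/n^a\big)^{1/2},\qquad r_0\le R\le c_an^{a/(2+a)},
\]
with constants depending only on $a$.

\vspace{2mm}
\noindent\textbf{Remark.}
The term $\eta$ cannot be deleted from the upper bound in \eqref{fixed}. Take equal probabilities, $n=\lfloor N^{0.7}\rfloor$, and $A=\{1,2\}$. Then $\eps\to0$. With probability tending to one no box holds four or more balls, and so $\hat N_1+2\hat N_2\equiv n\pmod 3$. We check in Section~\ref{Sproof} that this keeps $\Delta(A)$ away from zero. We do not claim that the form of $\eta$ is optimal. For a fixed set $A\subset\{2,3,\ldots\}$ in the central region, for instance, it contributes $n^{-1/2}\ln n$.

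\vspace{2mm}
The result behind Theorem~\ref{T1} concerns general Poisson multinomial laws. For a positive definite $d\times d$ covariance matrix $M$, let $\sigma_j^2$ be the residual variance of coordinate $j$ after linear regression on coordinates $1,\ldots,j-1$. Put
\[
\tau(M)=\Big(\sum_{j=1}^d\sigma_j^{-2}\Big)^{1/2}.
\]
The coordinates may be listed in any order. We denote the unit vectors of $\bZ^d$ by $e_1,\ldots,e_d$.

\begin{theorem}\label{T2}
Let $S$ be a sum of finitely many independent random vectors with values in $\{0,e_1,\ldots,e_d\}$, with mean $\mu$ and nonsingular covariance matrix $M$. If $\tau(M)\le c_0$, then
\[
\sum_{x\in\bZ^d}\big|\rP(S=x)-g_{\mu,M}(x)\big|\le C\tau(M),
\]
where $c_0$ and $C$ are positive absolute constants.
\end{theorem}

\begin{corollary}\label{C3}
For every such $S$, without any condition on $\tau(M)$, the total variation distance between $S$ and a normal vector with the same mean and covariance, rounded coordinatewise, is at most
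\[
C\sqrt{\tr\, M^{-1}}\le C\sqrt{d/\lambda},
\]
where $\lambda$ is the smallest eigenvalue of $M$.
\end{corollary}

Neither order can be improved. For Theorem~\ref{T2} this follows from \eqref{poisson}, since $\tau(\Sigma)\asymp\eps$ by \eqref{pivot} below. For Corollary~\ref{C3}, take $d$ independent Binomial$(k,1/4)$ coordinates. By the Edgeworth expansion, each is at distance of order $k^{-1/2}$ from the rounded normal law. Counting the coordinates that fall in a set realizing this distance gives the lower bound $c\min(1,\sqrt{d/k})$.

\section{Auxiliary results}

From now on $c$, $C$, and the constants in $O(\cdot)$ are absolute and may change from line to line. We write $M\preceq M'$ if $M'-M$ is positive semidefinite. We use five known facts about a centred normal vector $G$ with covariance matrix $K$. For (G1)--(G3) see \cite{BLM}, for (G4) see \cite{Jan}, and for (G5) see \cite{Ball}.
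\begin{itemize}
\item[(G1)] (Poincar\'e) $\rV[f(G)]\le\rE[\nabla f(G)^{\top}K\,\nabla f(G)]$ for Lipschitz or polynomial $f$.
\item[(G2)] (Isoperimetry) If $K$ is nonsingular and $\rP(G\in F)\ge1/2$, then $G$ lies outside $F+\{w:w^{\top}K^{-1}w\le h\}$ with probability at most $e^{-h/2}$.
\item[(G3)] (Dudley) $\rE[\max_jG_j]\le C\int_0^\infty\sqrt{\ln\mathcal N(s)}\,ds$, where $\mathcal N(s)$ is the number of balls of radius $s$ needed to cover the index set in the metric $(\rE[(G_i-G_j)^2])^{1/2}$.
\item[(G4)] $(\rE[f(G)^2])^{1/2}\le C\,\rE|f(G)|$ for polynomials $f$ of degree at most three.
\item[(G5)] (Brascamp--Lieb) If $K=I$, and unit vectors $u_e$ and weights $w_e>0$ satisfy $\sum_ew_eu_eu_e^{\top}=I$, then $\rE\prod_ef_e(u_e\cdot G)^{w_e}\le\prod_e(\rE[f_e(G_1)])^{w_e}$ for all measurable $f_e\ge0$.
\end{itemize}
The last statement is the geometric Brascamp--Lieb inequality, applied to the products of the $f_e$ with the standard normal density.

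\subsection*{Normal densities on the lattice}

\begin{lemma}\label{Lround}
Let $g=g_{\mu,M}$, $\tau=\tau(M)\le1$, and $|y|^2=y^{\top}M^{-1}y$. Then, uniformly in $u\in\bR^d$,
\begin{equation}\label{lattice}
\sum_{x\in\bZ^d}g(x+u)=1+O(\tau^2),\qquad\sum_{x\in\bZ^d}|g(x+u)-g(x)|\le C(|u|+\tau).
\end{equation}
There is a rounding map $y\mapsto[y]\in\bZ^d$, with fibres of volume one, such that $|y-[y]|\le\tau/2$. If $W$ has density $g$, then $\Lambda=g([W])/g(W)$ satisfies $\rE[\Lambda]=1+O(\tau^2)$ and $\rE[(\Lambda-1)^2]=O(\tau^2)$.
\end{lemma}

\begin{proof}
We have $|y|^2=\sum_j\sigma_j^{-2}(y_j-l_j(y_1,\ldots,y_{j-1}))^2$ for some linear forms $l_j$. By Poisson summation, a normal density on $\bR$ with variance $\sigma^2\ge1$ sums over the integers to within $3e^{-2\pi^2\sigma^2}$ of one. Summing over $x_d,\ldots,x_1$ in turn gives the first relation. The second follows from the first, the Cauchy--Schwarz inequality, and
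\[
\sqrt{g(x)g(x+u)}=e^{-|u|^2/8}g(x+u/2).
\]
Choose the coordinates of $[y]$ one after another so that $u=y-[y]$ satisfies $u_j-l_j(u_1,\ldots,u_{j-1})\in[-\frac12,\frac12)$ for all $j$. These inequalities define a cell of volume one on which $|u|\le\tau/2$. Finally $\rE[\Lambda]=\sum_xg(x)$, while $\rE[\Lambda^2]$ is the integral over the cell of
\[
\sum_x\frac{g(x)^2}{g(x+u)}=e^{|u|^2}\sum_xg(x-u)=1+O(\tau^2).\qedhere
\]
\end{proof}

\begin{lemma}\label{Lsum}
In the setting of Lemma~\ref{Lround}, let $\tau\le\gamma\le1$, and let $p$ be a probability mass function on $\bZ^d$. Suppose that $\Psi$ and $\Omega$ are functions of $W$ with $\rE[\Psi]=0$, $\Psi^2\le\Omega$, $\rE[\Omega]=O(\gamma^2)$, and
\[
p([W])/g([W])=1+\Psi+O(\Omega)\qquad\text{on the event }\{\Omega\le1\}.
\]
Then $\sum_x|p(x)-g(x)|=\rE|\Psi|+O(\gamma^2)$.
\end{lemma}

\begin{proof}
Put $F=p([W])/g([W])$. Then $\rE[\Lambda F]=1$, and the sum in question equals $\rE|\Lambda(F-1)|$. By the Markov and Cauchy--Schwarz inequalities, each of
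\[
\rE|(\Lambda-1)\Psi|,\qquad\rE[\Lambda\Omega;\Omega\le1],\qquad\rE[|\Psi|;\Omega>1],\qquad\rE[\Lambda;\Omega>1]
\]
is $O(\gamma^2)$. Hence $\rE[|\Lambda(F-1)-\Psi|;\Omega\le1]=O(\gamma^2)$. This gives $\rE[\Lambda F;\Omega\le1]=1+O(\gamma^2)$, and therefore $\rE[\Lambda F;\Omega>1]=O(\gamma^2)$. Altogether $\rE|\Lambda(F-1)-\Psi|=O(\gamma^2)$.
\end{proof}

\subsection*{Regular sums}

Let $S=\sum_iX_i$, where $X_1,\ldots,X_m$ are independent and take values in a finite set $\mathcal X\subset\bZ^d$. Assume that the covariance matrix $M$ of $S$ is nonsingular. An \emph{edge} is a pair $e=\{u,v\}$ of distinct points of $\mathcal X$. Put
\[
b_e=u-v,\qquad c_e=\sum_i\rP(X_i=u)\rP(X_i=v),\qquad\text{so that}\qquad M=\sum_ec_eb_eb_e^{\top}.
\]
The sign of $b_e$ will not matter. For $y,z\in\bR^d$ define
\begin{gather*}
|y|^2=y^{\top}M^{-1}y,\qquad\rho_e=|b_e|^2,\qquad\|z\|=\max_{v\in\mathcal X}|z\cdot v|,\\
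H(z)=\sum_ec_e\big(1-\cos(b_e\cdot z)\big),\qquad Q(z)=\sum_ec_e(b_e\cdot z)^4 .
\end{gather*}
Note that $|b_e\cdot z|\le2\|z\|$, and that
\begin{equation}\label{Hprop}
H(z)=\frac12\sum_i\big(1-|\rE[e^{\ii z\cdot X_i}]|^2\big),\qquad H(z+z')\le2H(z)+2H(z'),\qquad H(z)\le\frac12z^{\top}Mz .
\end{equation}
Let $Z$ be centred normal with covariance matrix $M^{-1}$, and fix $\delta=1/100$. We call the sum $S$ \emph{$\gamma$-regular} if
\begin{itemize}
\item[(R1)] $\sum_ec_e\rho_e^2\le\gamma^2$;
\item[(R2)] $\rE[\|Z\|^2]\le\gamma^2$;
\item[(R3)] for every $h>0$, the set $\{H\le h\}$ is covered, modulo $2\pi\bZ^d$, by at most $e^{\gamma^2h}$ closed balls of radius $\delta$ in the norm $\|\cdot\|$.
\end{itemize}

\begin{lemma}\label{Lnet}
If $\mathcal X=\{0,e_1,\ldots,e_d\}$ and $\tau=\tau(M)$, then $S$ is $C\tau$-regular. Moreover, (R3) holds with radius $\delta/2$.
\end{lemma}

\begin{proof}
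Label the points of $\mathcal X$ by $0,1,\ldots,d$, and set $Z_0=0$. Then $M$ is the Laplacian of the network with conductances $c_{uv}$, grounded at $0$, and $\rho_{uv}=\rE[(Z_u-Z_v)^2]$ is the effective resistance between $u$ and $v$.

We first show that
\begin{equation}\label{network}
\sum_ec_e\rho_e^2\le2\tau^2 .
\end{equation}
Eliminate the vertices $1,2,\ldots,d$ in turn by taking Schur complements. Just before $j$ is eliminated we have a network on $\{0,j,\ldots,d\}$, with conductances $c^{(j)}_{uv}$, whose grounded Laplacian is the inverse covariance matrix of $(Z_j,\ldots,Z_d)$. The total conductance at $j$ is $\sigma_j^2$. Let $u,v$ range over $\{0,j+1,\ldots,d\}$ and put $\pi_{ju}=c^{(j)}_{ju}/\sigma_j^2$. These numbers are nonnegative and sum to one. We have $c^{(j+1)}_{uv}=c^{(j)}_{uv}+\sigma_j^2\pi_{ju}\pi_{jv}$, and
\begin{equation}\label{innov}
Z_j=\bar Z_j+\sigma_j^{-1}G_j,\qquad\bar Z_j=\sum_u\pi_{ju}Z_u,
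\end{equation}
where $G_j$ is standard normal and independent of $Z_{j+1},\ldots,Z_d$.

Let $k_{uv}=\rC[Z_u-\bar Z_j,Z_v-\bar Z_j]$, $a_u=k_{uu}$, and $\bar a=\sum_u\pi_{ju}a_u$. Then $\rho_{ju}=\sigma_j^{-2}+a_u$ and $\rho_{uv}=a_u+a_v-2k_{uv}$. Since $\sum_v\pi_{jv}k_{uv}=0$,
\[
\sum_{u,v}\pi_{ju}\pi_{jv}\rho_{uv}^2\ge\sum_{u,v}\pi_{ju}\pi_{jv}(a_u+a_v)^2=2\sum_u\pi_{ju}a_u^2+2\bar a^2 .
\]
Thus the elimination of $j$ decreases $\sum_ec^{(j)}_e\rho_e^2$ by
\[
\sigma_j^2\sum_u\pi_{ju}(\sigma_j^{-2}+a_u)^2-\frac{\sigma_j^2}2\sum_{u,v}\pi_{ju}\pi_{jv}\rho_{uv}^2\le\sigma_j^{-2}+2\bar a-\sigma_j^2\bar a^2\le2\sigma_j^{-2}.
\]
No edges remain at the end, which proves \eqref{network} and (R1).

Next we use two classical facts \cite[Ch.~2 and 4]{LP}. Effective resistance is a metric. A spanning tree chosen with probability proportional to the product of its conductances contains $e$ with probability $c_e\rho_e$. By \eqref{network}, some spanning tree therefore has $\rho$-length at most $2\tau^2$. Walk around this tree, starting at $0$, and mark a vertex whenever the distance travelled since the last mark exceeds $a$. For each $a>0$ this produces an $a$-net for $\rho$, consisting of $0$ and at most $4\tau^2/a$ other vertices. By (G3),
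\[
\rE\|Z\|\le C\int_0^{2\tau}\sqrt{\ln(1+4\tau^2/s^2)}\,ds\le C\tau,
\]
and by (G1), $\rV\|Z\|\le\max_j\rho_{0j}\le2\tau^2$. This proves (R2).

Finally, let $H(z)\le h$, and set $z_0=0$. The function $f_u=e^{\ii z_u}$ has energy $\sum_{\{u,v\}}c_{uv}|f_u-f_v|^2=2H(z)$, so the Cauchy--Schwarz inequality gives $|f_u-f_v|^2\le2h\rho_{uv}$. Take the net with $a=c/h$, where $c$ is so small that each $z_u$ is within $\delta/4$, modulo $2\pi$, of the value at the net point nearest to $u$. Specifying the values at the net points to within $\delta/4$ then determines $z$ to within $\delta/2$. There are at most $C^{4\tau^2/a}\le e^{C'\tau^2h}$ ways to do so.
\end{proof}

The next lemma adds one coordinate, which will be the number of balls.

\begin{lemma}\label{Lconstr}
Let $B\ge1$ and $w_1,\ldots,w_d\in[0,B]$ be integers, and let
\[
\mathcal X=\{(e_j,w_j):1\le j\le d\}\cup\{(0,k):0\le k\le B\}\subset\bZ^{d+1}.
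\]
Write $S=(S^\circ,T)$ and $z=(t,s)$ with $T$ and $s$ scalar. Assume that the covariance matrix $M^\circ$ of $S^\circ$ is nonsingular, and that $H(t,s)\ge V_1(1-\cos s)$ for all $(t,s)$, where $V_1>0$. Put $\tau=\tau(M^\circ)$ and $\eta_1=B/\sqrt{V_1}$. Then $S$ is $C(\tau+\eta_1)$-regular. The residual covariance matrix $K$ of $S^\circ$ after regression on $T$ satisfies $\tau(K)\le C(\tau+\eta_1)$.
\end{lemma}

\begin{proof}
Scaling $z$ to zero gives $z^{\top}Mz\ge V_1s^2$, so $M$ is nonsingular. The function $v\mapsto z\cdot v$ takes the values $u_j=t_j+sw_j$ at the points $(e_j,w_j)$ and $ks$ at the points $(0,k)$. Thus $\|z\|=\max(\max_j|u_j|,B|s|)$. The change of variables from $(t,s)$ to $(u,s)$ preserves $2\pi\bZ^{d+1}$.

Block inversion of $M$ gives $Z=(Z^\circ,0)+\zeta z^*$. Here $Z^\circ$ has covariance matrix $(M^\circ)^{-1}$, the variable $\zeta$ is standard normal and independent of $Z^\circ$, and $z^*=(t^*,s^*)$ satisfies $z^{*\top}Mz^*=1$ and is the unique minimizer of $z^{\top}Mz$ given $s=s^*$. Truncating the values $u_j^*$ to the interval between $0$ and $Bs^*$ cannot increase $\sum_ec_e(b_e\cdot z^*)^2$, so they already lie in that interval. Since $|s^*|\le V_1^{-1/2}$, the numbers $\|z^*\|$, $|b_e\cdot z^*|$, and $|t^*_j|$ are all at most $\eta_1$.

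Now (R2) follows from Lemma~\ref{Lnet}. Further, $\rho_e=\rho_e^\circ+(b_e\cdot z^*)^2$, where $\rho^\circ_e$ is the resistance in the network of $S^\circ$, obtained by merging the points $(0,k)$. Hence $\sum_ec_e\rho_e^2\le4\tau^2+2\eta_1^2$ by \eqref{network}, which is (R1).

For (R3), let $H(z)\le h$ and $|s|\le\pi$. Then $s^2\le\pi^2h/(2V_1)$, so $s$ lies in one of $\lceil C\eta_1\sqrt h\,\rceil\le e^{C^2\eta_1^2h}$ intervals of length $\delta/(2B)$. For each interval that occurs, fix one point of $\{H\le h\}$ with its last coordinate there, and subtract it from $z$. In the coordinates $(u,s)$ the difference $(u',s')$ has $B|s'|\le\delta/2$, and $H\le4h$ there by \eqref{Hprop}. Let $\psi$ be a $2$-Lipschitz map of the circle $\bR/2\pi\bZ$ that collapses $[-\delta/2,\delta/2]$ to $0$ and moves no point by more than $\delta/2$. It sends all the values $ks'$ to zero, and it multiplies each term of $H$ by at most $4$. So $H\le16h$ at the point $((\psi(u'_j))_j,0)$. By Lemma~\ref{Lnet}, this point is within $\delta/2$ of one of $e^{C\tau^2h}$ fixed points. This proves (R3).

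It remains to bound $\tau(K)$. The vector $\tilde Z=Z^\circ+\zeta t^*$ has covariance matrix $K^{-1}$, and so $\tau(K)^2=\sum_j\rV[\tilde Z_j\mid\tilde Z_{j+1},\ldots,\tilde Z_d]$. By \eqref{innov} for $Z^\circ$,
\[
\tilde Z_j-\sum_{u>j}\pi_{ju}\tilde Z_u=\sigma_j^{-1}G_j+a_j\zeta,\qquad|a_j|\le2\eta_1 .
\]
Hence the $j$th conditional variance equals $\sigma_j^{-2}+a_j^2/I_j$, where $I_j=1+\sum_{k>j}a_k^2\sigma_k^2$. Whenever $a_j^2/I_j>\sigma_j^{-2}$, we have $I_{j-1}>2I_j$. The sum of $a_j^2/I_j$ over such $j$ is thus at most $4\eta_1^2(1+\frac12+\frac14+\cdots)$. We conclude that $\tau(K)^2\le2\tau^2+8\eta_1^2$.
\end{proof}

\subsection*{Point probabilities of regular sums}

Let $\bar X_i=X_i-\rE[X_i]$ and $\tilde X_i=X_i-X_i'$, where $X_i'$ is an independent copy of $X_i$. We write $\rE_i$ for the expectation over $X_i$ and $X_i'$ only. For a $\gamma$-regular sum,
\begin{equation}\label{fourth}
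\sum_i\rE_i[(z\cdot\bar X_i)^4]\le Q(z),\qquad\sum_i\rE_i|\bar X_i|^4\le\sum_i\rE_i|\tilde X_i|^4\le2\gamma^2,\qquad\rE[Q(Z)^2]\le C\gamma^4,
\end{equation}
the last bound by Minkowski's inequality. For scalar random variables $\omega_i$, duality and the Cauchy--Schwarz inequality give
\begin{equation}\label{bessel}
\Big|\sum_i\rE_i[\omega_i\bar X_i]\Big|^2\le\sum_i\rE_i[\omega_i^2],\qquad\Big|\sum_i\rE_i[\omega_i\tilde X_i]\Big|^2\le2\sum_i\rE_i[\omega_i^2].
\end{equation}
The third cumulant of $z\cdot S$ and the first Edgeworth term are
\[
\kappa(z)=\sum_i\rE_i[(z\cdot\bar X_i)^3],\qquad\Psi(z)=\frac16\kappa(z)-\frac12\sum_i\rE_i\big[(z\cdot\bar X_i)|\bar X_i|^2\big].
\]

\begin{lemma}\label{Lcentre}
If $S$ is $\gamma$-regular and $\gamma\le c$, then for all $x\in\bZ^d$,
\[
\det(2\pi M)^{1/2}\,\rP(S=x)=1+O\big(\gamma^2+|x-\rE[S]|^2\big).
\]
\end{lemma}

\begin{proof}
Let $y=x-\rE[S]$, let $\varphi$ be the characteristic function of $S-\rE[S]$, and put $J=\int_{\bR^d}e^{-z^{\top}Mz/2}dz$. The left side equals $J^{-1}\int\varphi(z)e^{-\ii z\cdot y}dz$, the integral being over the torus $\bR^d/2\pi\bZ^d$. By \eqref{Hprop}, $|\varphi|\le e^{-H}$.

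\emph{Step 1: an exponential moment.} Apply (G5) to $G=M^{1/2}Z$, with unit vectors $\rho_e^{-1/2}M^{-1/2}b_e$, weights $c_e\rho_e$, and
\[
f_e(s)=e^{2\rho_es^4}1_{\{\rho_es^2\le64\delta^2\}}.
\]
Since $\rE[f_e(G_1)]\le1+2\rho_e\rE[G_1^4e^{128\delta^2G_1^2}]\le e^{C\rho_e}$, condition (R1) gives
\begin{equation}\label{expQ}
\rE\big[e^{2Q(Z)};\|Z\|\le4\delta\big]\le e^{C\gamma^2}\le2 .
\end{equation}

\emph{Step 2: the ball $\|z\|\le3\delta$.} This ball embeds in the torus, because $\mathcal X\subset\bZ^d$ spans $\bR^d$. On it $|z\cdot\bar X_i|\le6\delta$, and Taylor's formula with \eqref{fourth} yields
\[
\varphi(z)e^{-\ii z\cdot y}=\exp\Big(-\frac12z^{\top}Mz-\ii\vartheta(z)+\omega(z)\Big),\qquad\vartheta(z)=\frac16\kappa(z)+z\cdot y,\qquad|\omega(z)|\le Q(z).
\]
The real part of $e^{-\ii\vartheta+\omega}$ differs from one by at most $\vartheta^2/2+Qe^Q$. By (G1), \eqref{bessel}, and \eqref{fourth}, we have $\rE[\kappa(Z)^2]\le9\rE[Q(Z)]\le C\gamma^2$. Also $\rE[(Z\cdot y)^2]=|y|^2$. By \eqref{fourth} and \eqref{expQ}, $\rE[Q(Z)e^{Q(Z)};\|Z\|\le3\delta]\le C\gamma^2$, and (R2) gives $\rP(\|Z\|>3\delta)\le C\gamma^2$. So the ball contributes $1+O(\gamma^2+|y|^2)$.

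\emph{Step 3: an arbitrary ball.} Put $H_*(z)=\min\{H(z'):\|z'-z\|\le\delta\}$. We claim that for every closed ball $\mathcal B$ of radius $2\delta$ and every $h>0$,
\begin{equation}\label{ball}
J^{-1}\int_{\mathcal B\cap\{H_*\ge h\}}e^{-H(z)}dz\le Ce^{-\delta^2h/4}.
\end{equation}
Let $z^\circ$ be the centre of $\mathcal B$. Let $a_e(z)$ be the affine function that differs from $b_e\cdot z$ by a multiple of $2\pi$ and has $a_e(z^\circ)\in(-\pi,\pi]$. Call $e$ \emph{short} if $|a_e(z^\circ)|\le20\delta$, and \emph{long} otherwise. Let $z^*$ minimize
\[
F(z)=\frac12\sum_{e\text{ short}}c_ea_e(z)^2
\]
over $\mathcal B$. Write $z\in\mathcal B$ as $z^*+u$, so that $\|u\|\le4\delta$ and $|b_e\cdot u|\le8\delta$. As $\mathcal B$ is convex,
\[
F(z)\ge F(z^*)+\frac12\sum_{e\text{ short}}c_e(b_e\cdot u)^2 .
\]
For a short edge $|a_e(z^*)|\le24\delta$, and therefore
\[
1-\cos a_e(z)\ge\frac{a_e(z)^2}2-\frac{a_e(z^*)^4+(b_e\cdot u)^4}3\ge\frac{a_e(z)^2}2-\frac{a_e(z^*)^2}4-(b_e\cdot u)^4 .
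\]
For a long edge,
\[
1-\cos a_e(z)\ge1-\cos16\delta\ge2\delta^2+\frac12(b_e\cdot u)^2 .
\]
Add these bounds with weights $c_e$, and use $H(z^*)\le F(z^*)+2\sum_{e\text{ long}}c_e$. This gives
\[
H(z^*+u)\ge\delta^2H(z^*)+\frac12u^{\top}Mu-Q(u).
\]
The quadratic form has kept its full coefficient $\frac12$, so no factor depending on $d$ arises on integration. By \eqref{expQ} and the Cauchy--Schwarz inequality, the left side of \eqref{ball} is at most
\[
\sqrt2\,e^{-\delta^2H(z^*)}\,\rP\big(H_*(z^*+Z)\ge h\big)^{1/2}.
\]
This proves \eqref{ball} if $H(z^*)\ge h/4$. Otherwise, suppose that $Z=w+w'$ with $w^{\top}Mw\le h/2$ and $\|w'\|\le\delta$. Then $H_*(z^*+Z)\le H(z^*+w)<h$ by \eqref{Hprop}. Since $\rP(\|Z\|\le\delta)\ge1/2$ by (R2), such a decomposition fails to exist with probability at most $e^{-h/4}$, by (G2). Again \eqref{ball} follows.

\emph{Step 4: the rest of the torus.} Let $h_0=\gamma^{-2}/2$. By (R3), a single ball of radius $\delta$ covers $\{H\le h_0\}$ on the torus, and this set contains $0$. Hence $H_*\ge h_0$ outside the ball of Step~2. For $h=2^kh_0$, $k\ge0$, the set $\{h\le H_*<2h\}$ is covered by $e^{2\gamma^2h}$ balls of radius $2\delta$. By \eqref{ball}, the rest of the torus contributes at most
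\[
C\sum_{k\ge0}\exp\big((2\gamma^2-\delta^2/4)2^kh_0\big)=O(\gamma^2).\qedhere
\]
\end{proof}

\begin{lemma}\label{Ltilt}
Let $S$ be $\gamma$-regular with $\gamma\le c$, and let $g=g_{\rE[S],M}$. Let $\theta$ be a centred normal vector whose covariance matrix is $\preceq M^{-1}$. Then $\rE[\Psi(\theta)]=0$, and there is a function $\Omega\ge\gamma^2+\Psi^2$ with $\rE[\Omega(\theta)]\le C\gamma^2$ such that
\[
\rP(S=x)/g(x)=1+\Psi(\theta)+O(\Omega(\theta))
\]
whenever $\Omega(\theta)\le1$, $x\in\bZ^d$, and $|x-\rE[S]-M\theta|\le\gamma$.
\end{lemma}

\begin{proof}
Put $U_i=\theta\cdot\bar X_i$, and define
\[
Q'(\theta)=\sum_i\rE_i\big[(U_i^2+\rE_i[U_i^2])|\tilde X_i|^2\big],\qquad\Omega(\theta)=\gamma^2+\|\theta\|^2+Q(\theta)+Q'(\theta)+\Psi(\theta)^2 .
\]
The function $\Psi$ is odd, with gradient $\frac12\sum_i\rE_i[(U_i^2-|\bar X_i|^2)\bar X_i]$. Thus (G1), \eqref{bessel}, and \eqref{fourth} give $\rE[\Psi(\theta)^2]\le C\gamma^2$. The means of $Q(\theta)$ and $Q'(\theta)$ are $O(\gamma^2)$ by \eqref{fourth}, and $\rE\|\theta\|^2\le\rE\|Z\|^2$ by Jensen's inequality.

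Now fix $\theta$ with $\Omega(\theta)\le1$. Tilt the law of $X_i$ by the factor
\[
\ell_i=e^{U_i}/\rE_i[e^{U_i}]=1+U_i+O\big(U_i^2+\rE_i[U_i^2]\big),
\]
which lies in $[e^{-2},e^2]$. Each $c_e$ changes by a factor in $[e^{-4},e^4]$. The same then holds for $H$ and for the quadratic form of $M$, so the tilted sum is $C\gamma$-regular. Denote its mean by $\mu_\theta$ and its covariance matrix by $M_\theta$. Taylor's formula, \eqref{fourth}, and \eqref{bessel} with $\omega_i=\ell_i-1-U_i$ give
\begin{equation}\label{tilt1}
\ln\rE\big[e^{\theta\cdot(S-\rE[S])}\big]=\frac12\theta^{\top}M\theta+\frac16\kappa(\theta)+O(Q(\theta)),\qquad|\mu_\theta-\rE[S]-M\theta|^2\le CQ(\theta).
\end{equation}

Next, $M_\theta-M=\frac12\sum_i\rE_i[\omega_i\tilde X_i\tilde X_i^{\top}]$, where now
\[
\omega_i=\ell_i\ell_i'-1=U_i+U_i'+O\big(U_i^2+U_i'^2+\rE_i[U_i^2]\big)
\]
and primes refer to $X_i'$. Let $D=M^{-1/2}(M_\theta-M)M^{-1/2}$. Taking the trace, and applying \eqref{bessel} to each column of $D$, we find
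\[
\tr\,D=\sum_i\rE_i[U_i|\bar X_i|^2]+O(Q'(\theta)),\qquad\tr\,D^2\le\frac12\sum_i\rE_i[\omega_i^2|\tilde X_i|^2]\le CQ'(\theta).
\]
The eigenvalues of $I+D$ lie in $[e^{-4},e^4]$, and so
\begin{equation}\label{tilt2}
\ln\frac{\det M_\theta}{\det M}=\sum_i\rE_i[U_i|\bar X_i|^2]+O(Q'(\theta)).
\end{equation}

The probability $\rP(S=x)$ equals $\rE[e^{\theta\cdot(S-x)}]$ times the tilted probability of $x$. Evaluate the latter by Lemma~\ref{Lcentre}. With $y=x-\rE[S]-M\theta$, relations \eqref{tilt1} and \eqref{tilt2} yield
\[
\rP(S=x)/g(x)=\exp\Big(\Psi(\theta)+\frac12|y|^2+O(\Omega(\theta))\Big)\big(1+O(\Omega(\theta))\big).
\]
The claim follows, since $|y|^2+\Psi(\theta)^2\le\Omega(\theta)\le1$.
\end{proof}

\section{Proofs of the main results}\label{Sproof}

\subsection*{Proof of Theorem~\ref{T2} and Corollary~\ref{C3}}

Let $\tau=\tau(M)$. By Lemma~\ref{Lnet}, $S$ is $C\tau$-regular. Let $W$ have density $g=g_{\mu,M}$. Apply Lemma~\ref{Ltilt} with $\theta=M^{-1}(W-\mu)$ and $x=[W]$, and then Lemma~\ref{Lsum}. We obtain
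\begin{equation}\label{edge}
\sum_x|\rP(S=x)-g(x)|=\rE|\Psi(\theta)|+O(\tau^2),\qquad\rE|\Psi(\theta)|\le C\tau .
\end{equation}
This proves Theorem~\ref{T2}.

For the corollary, \eqref{innov} gives $\sigma_j^{-2}\le\rV[Z_j]$, so $\tau^2\le\tr\,M^{-1}$. We may assume that this trace is small, as a total variation distance is at most one. The rounded normal vector takes the value $x$ with probability $\int g(x+u)du$, where $u$ ranges over $[-\frac12,\frac12]^d$. The mean of $|u|^2$ over this cube is $\tr\,M^{-1}/12$. It remains to apply \eqref{lattice} and Theorem~\ref{T2}.

\subsection*{Proof of (\ref{poisson})}

The box contents $Y_k$ are now independent Poisson variables with means $\lambda_k=nq_k$. List $A$ in increasing order, and let $X_k$ be the unit vector $e_{Y_k}$ if $Y_k\in A$, and $0$ otherwise. Then $S=(N^*_r)_{r\in A}$ and $M=\Sigma$. We claim that
\begin{equation}\label{pivot}
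\mu_r/(4e)\le\sigma_r^2\le\mu_r,\qquad r\in A .
\end{equation}
The upper bound is clear. The residual variance $\sigma_r^2$ has the form $\sum_k\rV[f(Y_k)]$ for a function $f$ with $f(r)=1$ and $f(0)=f(r+1)=0$. Hence $\rV[f(Y_k)]\ge\frac12\min(p_r(\lambda_k),p_j(\lambda_k))$, both for $j=0$ and for $j=r+1$. If $\lambda\le r/e$, then $p_0(\lambda)\ge p_r(\lambda)$. If $\lambda>r/e$, then $p_{r+1}(\lambda)\ge p_r(\lambda)/(2e)$. This proves \eqref{pivot}. Thus $\tau(\Sigma)\asymp\eps$, and \eqref{edge} gives the upper bound in \eqref{poisson}.

We give the lower bound in a form that will also serve for fixed $n$. Let $W$ be a normal vector indexed by $A$, with covariance matrix $K\preceq\mathrm{diag}(\mu_r)$. Let $\theta$ be a linear function of $\bar W=W-\rE[W]$, and put $z_r=\rE[\theta\bar W_r]$. Then, for $A'\subseteq A$,
\begin{equation}\label{lower}
\kappa(z_r)\ge\mu_r/7\ \text{ for all }r\in A'\qquad\text{implies}\qquad\rE|\Psi(\theta)|\ge c\,\eps(A').
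\end{equation}
To see this, let $\Xi=\sum_{r\in A'}\mu_r^{-2}(\bar W_r^3-3K_{rr}\bar W_r)$. Gaussian integration by parts gives
\[
\rE[\Psi(\theta)\Xi]=\sum_{r\in A'}\frac{\kappa(z_r)}{\mu_r^2}\ge\frac{\eps(A')^2}7,\qquad
\rE[\Xi^2]=6\sum_{r,t\in A'}\frac{K_{rt}^3}{\mu_r^2\mu_t^2}\le6\,\eps(A')^2,
\]
where the last step uses $K^{\otimes3}\preceq\mathrm{diag}(\mu_r)^{\otimes3}$. Now \eqref{lower} follows from the Cauchy--Schwarz inequality and (G4).

In the present case $K=\Sigma$ and $z_r=e_r$. Since $p_r\le1/e$ for $r\ge1$,
\[
\kappa(e_r)=\sum_kp_r(\lambda_k)\big(1-p_r(\lambda_k)\big)\big(1-2p_r(\lambda_k)\big)\ge\mu_r/7 .
\]
By \eqref{edge} and \eqref{lower}, $\Delta^*(A)\ge c\eps-C\eps^2$. This proves \eqref{poisson} when $c_0$ is small enough.

\subsection*{Proof of (\ref{fixed})}

Let $d=|A|$, $T=\sum_kY_k$, and $S=((N^*_r)_{r\in A},T)$. Conditioning $S$ on $T=n$ gives the law of $(\hat N_r)_{r\in A}$. We have $\rE[T]=\rV[T]=n$ and $\rC[N_r^*,T]=N\rE[p_r(\xi)(r-\xi)]$. So the same conditioning turns the normal density $g$ with the moments of $S$ into $g_{\mu,\Gamma}$.

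Since $v(x)\le x$, we have $V\le n$. The assumption $\eta\le c_0$ therefore implies that $n$ and $V$ are large, that $d+1\le\sqrt n$, and that $\eta^2\ge1/n$.

\emph{Step 1: bounded summands.} Let $B=\lceil8L\rceil$. Call box $k$ \emph{light} if $\lambda_k\le L$, and \emph{heavy} otherwise. A light box contributes the summand $(e_{Y_k},Y_k)$ if $Y_k\in A$, and $(0,\min(Y_k,B))$ otherwise. Split the total content of the heavy boxes, if there are any, into independent Poisson variables $Y$ with means in $[\frac12,1]$. Each of them contributes $(0,\min(Y,B))$. Let $S'=(S^\circ,T')$ be the sum of all these vectors, and $M'$ its covariance matrix.

A Poisson variable with mean $\lambda\le L$ exceeds $B$ with probability at most $\lambda e^{-B}$. A heavy box holds at most $R$ balls with probability at most $2^Re^{-L/2}\le n^{-50}$. Hence $\rP(S\ne S')\le2n^{-49}$. All coordinates of $S$ and $S'$ lie in $[0,T]$, so their joint cumulants of order at most three differ by $O(n^{-20})$.

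The proof of \eqref{pivot}, applied to the light boxes, gives $\tau(M^\circ)\le C\eps$. For one summand $X$, write $P_j=\rP(X=(0,j))$ and $\phi=\rE[e^{\ii z\cdot X}]$, where $z=(t,s)$. Then
\[
1-|\phi|^2=\rE|e^{\ii z\cdot X}-\phi|^2\ge\frac12\sum_{j<B}\min(P_j,P_{j+1})\big(|e^{\ii js}-\phi|^2+|e^{\ii(j+1)s}-\phi|^2\big),
\]
and the last bracket is at least $1-\cos s$. A Poisson variable with mean $\lambda\le1$ has $\min(P_0,P_1)\ge\lambda/e$. By \eqref{Hprop} and the definition of $V$,
\[
H(t,s)\ge\frac14\Big(\frac Ve-ne^{-B}\Big)(1-\cos s)\ge\frac V{12}(1-\cos s).
\]
Lemma~\ref{Lconstr} now shows that $S'$ is $\gamma$-regular and $\tau(K)\le\gamma$, where $\gamma=C(\eps+\eta)$ and $K$ is the residual covariance matrix of $S^\circ$ given $T'$.

\emph{Step 2: conditioning.} Let $g'$ be the normal density with the moments of $S'$. Write $g'(x,n)=g_1(n)g_0(x)$, where $g_1$ is the marginal density of the last coordinate. By Stirling's formula and Step~1, both $g_1(n)$ and $\rP(T'=n)$ equal $(2\pi n)^{-1/2}(1+O(1/n))$.

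Let $W$ have density $g_0$, whose covariance matrix is $K$, and put $\theta=(M')^{-1}(\bar W,0)$. Conditioning reduces a normal covariance matrix, so that of $\theta$ is $\preceq(M')^{-1}$. The matrix $K^{-1}$ is the upper left block of $(M')^{-1}$. In the norm defined by $(M')^{-1}$ we therefore have
\[
\big|([W],n)-\rE[S']-M'\theta\big|\le\frac{\tau(K)}2+\frac{|n-\rE[T']|}{\sqrt{\rV[T']}}\le\gamma .
\]
By Lemma~\ref{Ltilt}, and since $1/n\le\gamma^2$, Lemma~\ref{Lsum} applies to $g_0$ and $p(x)=\rP(S^\circ=x\mid T'=n)$. It gives
\[
\sum_x|p(x)-g_0(x)|=\rE|\Psi(\theta)|+O(\gamma^2).
\]

We now return from $S'$ to $S$. The mass function of $(\hat N_r)_{r\in A}$ is within $O(n^{-48})$ of $p$ in $\ell^1$. The eigenvalues of $M'$ lie in $[1/n,3n]$: indeed $\tr\,M'\le3n$, and $\tr\,(M')^{-1}\le4(d+1)\gamma^2\le n$ by (R2), because each coordinate of $z$ is at most $2\|z\|$ in absolute value. By Step~1, $g/g'=1+O(n^{-10})$ within Euclidean distance $n^2$ of $\rE[S]$. Outside this ball both densities have lattice sums at most $(Cn)^{d+1}e^{-cn^3}$. Consequently
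\begin{equation}\label{edgefixed}
\Delta(A)=\rE|\Psi(\theta)|+O(\gamma^2),\qquad\rE|\Psi(\theta)|\le C\gamma,
\end{equation}
which proves the upper bound in \eqref{fixed}.

\emph{Step 3: the lower bound.} We use \eqref{lower}, noting that $K\preceq M^\circ\preceq\mathrm{diag}(\mu_r)$. Here $z_r=(M')^{-1}(Ke_r,0)=(e_r,-b')$ with $b'=\rC[S^\circ_r,T']/\rV[T']$. By Step~1, $\kappa(z_r)$ differs by $O(n^{-10})$ from the third cumulant of $N_r^*-bT$, where $b=\rC[N_r^*,T]/n$. With $\pi_k=p_r(\lambda_k)$, this cumulant is
\begin{equation}\label{cum}
\sum_k\pi_k(1-\pi_k)(1-2\pi_k)-3b\sum_k\pi_k(1-2\pi_k)(r-\lambda_k)+3b^2\sum_k\pi_k\big((r-\lambda_k)^2-\lambda_k\big)-b^3n .
\end{equation}
Put $s_r=\sup_{\lambda>0}p_r(\lambda)\big(1+(r-\lambda)^2/\lambda\big)$. The inequalities
\[
p_r(\lambda)\le r^{-1/2}e^{-(\sqrt r-\sqrt\lambda)^2},\qquad
p_r(\lambda)\frac{(r-\lambda)^2}\lambda\le2(\sqrt r-\sqrt\lambda)^2\big(p_{r-1}(\lambda)+p_r(\lambda)\big)
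\]
show that $s_r\to0$. Choose $r_0$ so that $s_r\le1/20$ for $r\ge r_0$. By the Cauchy--Schwarz inequality, $(\sum_k\pi_k|r-\lambda_k|)^2\le ns_r\mu_r$. Thus $b^2n\le s_r\mu_r$, and $|b|\le1$ because $\mu_r\le n$.

For $r\ge r_0$, the first term of \eqref{cum} is at least $(1-3s_r)\mu_r$. The other three are at most $3s_r\mu_r$, $3s_r\mu_r$, and $s_r\mu_r$ in absolute value. So \eqref{cum} is at least $\mu_r/2$. As $\mu_r\ge1$, we get $\kappa(z_r)\ge\mu_r/7$ for all $r\in A_0$. The lower bound in \eqref{fixed} follows from \eqref{lower} and \eqref{edgefixed}. Theorem~\ref{T1} is proved.

\subsection*{Proof of Corollaries~\ref{C1} and~\ref{C2}, and of the Remark}

Pass from $A$ to a subset. Then $L$ cannot increase, and $v$ cannot decrease, since $v(x)\le x$. So neither $\eps$ nor $\eta$ increases, and the sufficiency in Corollary~\ref{C1} follows from \eqref{fixed}. Conversely, suppose that $\eps(A)\ge2a$ along a subsequence, where $a>0$ may be taken as small as we like. The terms $1/\mu_r$ tend to zero uniformly, so there are sets $A'\subseteq A_0$ with $\eps(A')\to a$. Then \eqref{fixed} gives $\liminf\Delta(A')\ge ca-Ca^2>0$.

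In Corollary~\ref{C2} we have $\mu_{r+1}\le\beta\mu_r/(r+1)$, whence $1/\mu_R\le\eps^2\le e^\beta/\mu_R$. Since $0,1\notin A$,
\[
V\ge N\rE[e^{-\xi}\min(1,\xi)]\ge ne^{-\beta}/\max(1,\beta).
\]
Moreover $\mu_R\le N\beta^R/R!$ and $\ln n\le e^R$. Hence $\eta^2\mu_R$ is bounded in terms of $C_1$ and $C_2$. For large $n$ we have $R\in A_0$, and \eqref{fixed} gives the claim.

In the Remark, $\Gamma_{22}\sim\mu_2\to\infty$. Under $\Gamma$, the residual variance of the first count given the second has the form $N\rV[f(Y_1)]$, where $f(0)=0$, $f(1)=1+s$, and $f(3)=3s$ for some real $s$. It is therefore at least $c\mu_3$, which tends to infinity. Apply \eqref{lattice} with the coordinates in the order $(2,1)$ and with $u=e_1$. It shows that the three residue classes of $x_1+2x_2$ modulo $3$ each have $g_{\mu,\Gamma}$-mass tending to $1/3$. Thus $\liminf\Delta(A)\ge4/3$.

\begin{thebibliography}{99}

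\bibitem{Ball}
K.~Ball.
\newblock Volumes of sections of cubes and related problems.
\newblock In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math.\ 1376, 251--260. Springer, 1989.

\bibitem{Bar}
A.~D.~Barbour.
\newblock Univariate approximations in the infinite occupancy scheme.
\newblock \emph{ALEA}, 6:415--433, 2009.

\bibitem{BG}
A.~D.~Barbour and A.~V.~Gnedin.
\newblock Small counts in the infinite occupancy scheme.
\newblock \emph{Electron. J. Probab.}, 14:365--384, 2009.

\bibitem{BLX}
A.~D.~Barbour, M.~J.~Luczak, and A.~Xia.
\newblock Multivariate approximation in total variation, II: Discrete normal approximation.
\newblock \emph{Ann. Probab.}, 46:1405--1440, 2018.

\bibitem{BH}
A.~Barvinok and J.~A.~Hartigan.
\newblock Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes.
\newblock \emph{Adv. in Appl. Math.}, 45:252--289, 2010.

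\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\newblock \emph{Concentration Inequalities}.
\newblock Oxford University Press, 2013.

\bibitem{DDKT}
C.~Daskalakis, A.~De, G.~Kamath, and C.~Tzamos.
\newblock A size-free CLT for Poisson multinomials and its applications.
\newblock In \emph{Proc.\ 48th ACM Symposium on Theory of Computing}, 2016.

\bibitem{DKS}
I.~Diakonikolas, D.~M.~Kane, and A.~Stewart.
\newblock The Fourier transform of Poisson multinomial distributions and its algorithmic applications.
\newblock In \emph{Proc.\ 48th ACM Symposium on Theory of Computing}, 2016.

\bibitem{FK}
X.~Fang and Y.~Koike.
\newblock Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls.
\newblock \emph{Ann. Appl. Probab.}, 34, 2024.

\bibitem{HJ}
H.-K.~Hwang and S.~Janson.
\newblock Local limit theorems for finite and infinite urn models.
\newblock \emph{Ann. Probab.}, 36:992--1022, 2008.

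\bibitem{Jan}
S.~Janson.
\newblock \emph{Gaussian Hilbert Spaces}.
\newblock Cambridge University Press, 1997.

\bibitem{KSC}
V.~F.~Kolchin, B.~A.~Sevast'yanov, and V.~P.~Chistyakov.
\newblock \emph{Random Allocations}.
\newblock Winston \& Sons, Washington, DC, 1978.

\bibitem{LP}
R.~Lyons and Y.~Peres.
\newblock \emph{Probability on Trees and Networks}.
\newblock Cambridge University Press, 2016.

\bibitem{McK}
B.~D.~McKay.
\newblock The asymptotic numbers of regular tournaments, Eulerian digraphs and Eulerian oriented graphs.
\newblock \emph{Combinatorica}, 10:367--377, 1990.

\bibitem{Sag}
S.~Sagitov.
\newblock The multinomial allocation model and the random box load.
\newblock \emph{Preprint} arXiv:2604.15152, 2026.

\bibitem{VV}
G.~Valiant and P.~Valiant.
\newblock Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs.
\newblock In \emph{Proc.\ 43rd ACM Symposium on Theory of Computing}, 2011.

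\end{thebibliography}
\end{document}
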